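# Gradient Noise in Transformers: A Critical Learning Rate and the Irreversibility of Rank Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank collapse, the alignment of all tokens in a sequence, is usually analyzed at initialization and prevented by scaling the residual branches. We prove that in Post-LN Transformers, stochastic gradient descent (SGD) produces it by itself. Near collapse, the network is almost invariant under rescaling $I+V$, where $V$ is a value matrix. Gradient noise inflates this matrix, and only the token-level signal pushes back. In the limit of highly correlated inputs, the two effects balance at an explicit critical learning rate $\eta_c$. For arbitrary smooth feed-forward layers and any initialization, a bounded run that fits the sequence-level target contracts token differences, on average, by a factor $\sqrt{\eta_c/\eta}$ or smaller per layer and dimension. For linear feed-forward layers and a copy task, we show that at most a fraction of order $\eta_c/\eta$ of the token dimensions survives, and that $\eta_c$ is asymptotically sharp in the depth $L$. Finally, if $L\ge3$ and the first block attends uniformly, the collapse is permanent: token differences decay as $t^{-L/4}$, even if training starts at a global minimum.

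## 1 Introduction

The original Transformer (Vaswani et al., 2017) normalizes its tokens after each residual connection. Networks of this Post-LN type are sensitive to the learning rate. Their typical failure is *rank collapse*, in which all tokens receive nearly the same representation (Dong et al., 2021). Noci et al. (2022) showed that collapse removes the gradients of the queries and keys, while the gradients of the values are then at their largest. They also showed that scaling the residual branches by $1/\sqrt L$ prevents collapse at initialization.

This leaves open what training does to the rank. In experiments, Post-LN networks collapse during training at large learning rates, while their activations before normalization grow. Trochelmann et al. (2026) describe the cause of this growth as largely unexplored, and they postulate that remedies based on initialization are ultimately insufficient.

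In this paper, we identify such a cause for SGD and prove that it overrides the initialization. It comes from the other half of the imbalance found by Noci et al.: the large gradients of the values. Near collapse, the gradient of $V$ is almost orthogonal to $I+V$, so noisy steps lengthen $I+V$. This amplifies the mean token relative to the differences between tokens. The collapse deepens, and the signal that could undo it weakens.

Firstly, we compute the learning rate at which noise and signal balance. It does not depend on the depth or on the feed-forward layers. Above it, bounded runs cannot both fit the sequence-level target and preserve token volumes (Theorem 3.1).

Secondly, for linear feed-forward layers we remove the boundedness condition. We bound the surviving rank (Theorem 3.2) and find the exact threshold from the identity initialization (Theorem 3.3).

Finally, we show that SGD never recovers (Theorem 3.4). This last statement concerns the discrete algorithm at a fixed step size over infinite time. All results hold at finite width, depth and sequence length.

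## 2 Background

**Transformers.** Tokens are row vectors on the unit sphere $\mathbb S\subset\mathbb R^d$, with $d\ge2$. We write $m=d-1$, $\mathrm{LN}(z)=z/\|z\|$ and $P_u=I-u^\top u$. Unmarked matrix norms are Frobenius norms. Block $\ell\in\{1,\dots,L\}$ maps a sequence $X$ with rows $x_1,\dots,x_n$ to

$$z_i=\mathrm{LN}\big(x_i+(AX)_iV_\ell\big),\qquad x_i'=\mathrm{LN}\big(z_i+\mathrm{FF}_\ell(z_i)\big),\tag{1}$$

where $A=\mathrm{softmax}(\tau XQ_\ell K_\ell^\top X^\top)$ and $\tau$ is any fixed inverse temperature. The map $\mathrm{FF}_\ell$ is smooth in its input and weights, as with GELU or SwiGLU layers.

We set $B_\ell=I+V_\ell$, and let $\theta$ collect the $B_\ell$ and the feed-forward weights. Queries and keys may be trained by any non-anticipating rule that keeps them in a fixed bounded set. A multiplier $\alpha$ on the attention branch is covered too, since it amounts to scaling the initial values by $\alpha$ and their learning rate by $\alpha^2$.

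**Data and Training.** Inputs and labels have the form

$$x_i=\mathrm{LN}(u+\delta\zeta_i),\qquad y_i=\phi(u)+\delta\psi_i+\xi_i.\tag{2}$$

- The mean direction $u$ has a continuous positive density on $\mathbb S$.
- The $\zeta_i$ are unit vectors orthogonal to $u$, with $\sum_i\zeta_i=0$. The average token correlation $\rho$ therefore satisfies $1-\rho=\frac n{n-1}\frac{\delta^2}{1+\delta^2}$.
- The sequence-level target $\phi$ is a diffeomorphism of $\mathbb S$. We let $\kappa$ be the Kullback–Leibler divergence of the law of $\phi(u)$ from the uniform law.
- The token-level targets $\psi_i$ are bounded, sum to zero, and may depend on $(u,\zeta)$ in any way. We set $\nu^2=\frac1n\mathbb E\sum_i\|\psi_i\|^2>0$.
- The noise $\xi$ is bounded, centered and independent of $(u,\zeta,\psi)$. Its token average $\bar\xi$ has covariance $\sigma^2I$, with $\sigma>0$.

SGD draws a fresh example at each step and uses the loss $\frac1{2n}\sum_i\|x_i^{\rm out}-y_i\|^2$ with a constant learning rate $\eta$.

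**Rank Collapse.** A constant sequence stays constant. If all tokens equal $u$, we denote the output by $f_\theta(u)$ and the input of block $\ell$ by $u_\ell$. We also put $r_\ell=\|u_\ell B_\ell\|$ and $v_\ell=\mathrm{LN}(u_\ell B_\ell)$. Let $\Theta$ be the open set of weights for which no vector normalized in this computation vanishes, for any $u$. Appendix A.1 shows that

$$x_i^{\rm out}=f_\theta(u)+\delta\,\zeta_iT_\theta(u)+O(\delta^2),\qquad T_\theta(u)=\prod_{\ell=1}^L r_\ell^{-1}P_{v_\ell}D_\ell,\tag{3}$$

where $D_\ell$ is the differential of the feed-forward sublayer at $v_\ell$. The *token Jacobian* $T_\theta(u):u^\perp\to f_\theta(u)^\perp$ describes how differences between tokens cross the network. Its small singular values measure rank collapse. The sequence-level and token-level losses are

$$F(\theta)=\tfrac12\mathbb E\|f_\theta(u)-\phi(u)\|^2,\qquad \mathcal T(\theta)=\tfrac1{2n}\mathbb E\sum_i\|\zeta_iT_\theta(u)-\psi_i\|^2 .$$

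We write $\Gamma=\{\theta\in\Theta:F(\theta)=0\}$. Constants may depend on the architecture, the law of $(u,\zeta,\psi,\xi)$ and the quantities fixed in a statement. They do not depend on $\delta$, $\eta$ or time.

## 3 Theoretical Results

### 3.1 A Hidden Symmetry under Rank Collapse

Multiplying $B_\ell$ by a positive scalar leaves $f_\theta$ unchanged and divides $T_\theta$ by that scalar. Only the token-level loss therefore restrains the size of $B_\ell$. For a weight matrix $W$, define

$$h(W)=\frac1m\mathbb E\Big\|\frac{\partial f_\theta(u)}{\partial W}\Big\|^2,\qquad h_\ell=h(B_\ell),\qquad \mu=\frac1n\mathbb E\sum_i\langle\psi_i-\zeta_iT_\theta,\ \zeta_iT_\theta\rangle .$$

**Lemma 3.1 (Balance of noise and signal).** *We have $\mu\le\nu^2/4$. Uniformly on compact subsets of $\Theta$ and for small $\delta$, one SGD step changes $\|B_\ell\|^2$ in expectation by*

$$\eta^2m\sigma^2h_\ell-2\eta\delta^2\mu+O\big((\eta^2+\eta\delta^2)(\sqrt F+\delta)\big).$$

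The proof expands the square and uses the symmetry to cancel the leading part of the cross term. Queries and keys are absent from both main terms, which reflects the vanishing gradients found by Noci et al. (2022).

### 3.2 The Critical Learning Rate

By Lemma 3.1, the weights can stay bounded only if each $h_\ell$ is small enough. We now show that this forces collapse, whatever the feed-forward layers do. Define

$$\chi(\theta)=\exp\Big(\frac2{mL}\,\mathbb E\log\frac{|\det T_\theta(u)|}{|\det D\phi(u)|}\Big),\qquad\qquad \eta_c=\frac{\delta^2\nu^2e^{2\kappa/m}}{2m\sigma^2}.$$

Up to the fixed normalization by $D\phi$, the geometric mean of the singular values of $T_\theta$ is $\chi^{L/2}$. Thus a value $\chi<1$ means that token volumes collapse exponentially in depth.

**Lemma 3.2 (Flatness forces collapse).** *For every $\theta\in\Gamma$, we have $\chi(\theta)\le e^{2\kappa/m}(h_1\cdots h_L)^{1/L}$.*

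The feed-forward layers act in the same way on the mean token and on the differences, so they cancel in a ratio of determinants. What remains is controlled by the fact that a diffeomorphism preserves the total area of the sphere.

**Theorem 3.1 (Critical learning rate).** *Fix $a,\varepsilon>0$ and a compact set $\mathcal K\subset\Theta$. There is a constant $C$ such that the following holds for all small $\delta$. Start anywhere in $\mathcal K$, train the values by SGD with $\eta=a\eta_c$, and train the feed-forward weights by any non-anticipating rule. If $t_{\mathcal K}$ is the exit time from $\mathcal K$, then for every $N$,*

$$\mathbb E\sum_{t<\min(N,t_{\mathcal K})}\Big(\chi(\theta_t)-\frac{\eta_c}\eta-\varepsilon-CF(\theta_t)\Big)\le\frac C{\eta^2}.$$

A long run must therefore leave $\mathcal K$, fail the sequence-level task, or have $\chi\le\eta_c/\eta$ on average, up to an arbitrarily small error. The initialization does not enter this bound.

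### 3.3 Dependence of the Rank on the Learning Rate and the Depth

To follow runs whose weights diverge, we take linear feed-forward layers, as Noci et al. do in their forward analysis.

**Assumption 3.1 (Linear layers and copy task).** *The feed-forward sublayer is $z\mapsto\mathrm{LN}(zM_\ell)$, where $M_\ell$ includes the skip connection. All of $\theta=(B_1,M_1,\dots,B_L,M_L)$ is trained by SGD. The law of $(u,\zeta)$ is invariant under orthogonal maps, $\phi(u)=u$, and $\psi_i=\zeta_i$.*

Now $\eta_c=\delta^2/(2m\sigma^2)$. The *identity network* $B_\ell=M_\ell=I$, whose branches are zero, is an exact global minimizer of the population loss.

Let $\mathcal B$ be the set of initializations from which gradient flow on $F$ converges to a point $\pi(\theta)\in\Gamma$. This set is open and contains $\Gamma$. In particular, it contains the $1/\sqrt L$-scaled Gaussian initialization with high probability when the constant in the scaling is small. Put

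$$S=\sum_\ell\big(h(B_\ell)+h(M_\ell)\big),\qquad \mathcal E=\frac S4+\frac2a\Big(\mathcal T-\frac12\Big).$$

**Lemma 3.3 (Slow dynamics).** *Under Assumption 3.1, fix $a>0$ and $\theta_0\in\mathcal B$. The gradient flow $\vartheta(s)$ of $\mathcal E$ on $\Gamma$, started at $\pi(\theta_0)$, exists for all $s\ge0$. As $\delta\to0$ with $\eta=a\eta_c$,*

$$\theta_{\lfloor s/(m\sigma^2\eta^2)\rfloor}\to\vartheta(s)$$

*in probability, uniformly on compact subsets of $s>0$. This also holds if the queries and keys are trained by the same SGD without constraint.*

We measure rank by $\mathrm{rk}(\theta)=\frac1m\mathbb E\sum_{i=1}^m\mathsf s_i^{1/L}$, where the $\mathsf s_i$ are the singular values of $T_\theta(u)$. The expected fraction of singular values above $x$ is at most $x^{-1/L}\,\mathrm{rk}(\theta)$. We also define

$$a_L=\sup_{0<x\le1}4x^{1-2/L}(1-x),$$

so that $a_1=\infty$, $a_2=4$, $a_3\approx1.89$, and $a_L$ decreases to $1$.

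**Theorem 3.2 (Rank law).** *Under Assumption 3.1, for every $\theta_0\in\mathcal B$,*

$$\limsup_{s\to\infty}\frac1s\int_0^s\mathrm{rk}(\vartheta(s'))\,ds'\le a_{2L}\Big(\frac{d+1}{d-1}\Big)^2\frac{\eta_c}\eta .$$

*If $\eta/\eta_c>a_L(d+1)^2/(d-1)$, the left-hand side is zero.*

For large width and depth the prefactor is close to one. The proof factors $T_\theta$ into $L$ matrices and bounds the nuclear norm of the $\ell$-th factor by $(d+1)\sqrt{h_\ell}$.

The next result shows that the constant in $\eta_c$ is the right one.

**Theorem 3.3 (Sharp threshold).** *Under Assumption 3.1, start from $B_\ell=r_0I$ and $M_\ell=I$, with $r_0\ge1$. Along $\vartheta$ we have $B_\ell=rI$ and $T_\vartheta=r^{-L}I$, where*

$$\frac{\mathrm d(r^2)}{\mathrm ds}=\frac1d\Big(\frac1{r^2}-\frac4a\,r^{-L}(1-r^{-L})\Big).\tag{4}$$

*From the identity network, $r$ stays bounded if $a<a_L$, and $r^4\asymp s$ if $a>a_L$. If $a\le1$, then $r^{-L}\ge\frac12$ for all $s$.*

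### 3.4 Can SGD Recover from Rank Collapse?

In (4), the noise term decays as $r^{-2}$ and the signal term as $r^{-L}$. Without the noise term, every solution returns to $r=1$. With it, large values of $r$ still decrease if $L=1$, or if $L=2$ and $a<4$. For $L\ge3$, however, a sufficiently collapsed network keeps collapsing at every learning rate.

Lemma 3.3 covers only finite horizons, so permanence needs a separate proof. Let $\mathrm{div}_t$ be the largest distance between an output token and the output mean at step $t$, over all inputs of the form (2).

**Theorem 3.4 (Irreversibility).** *Let Assumption 3.1 hold, let $L\ge3$, and keep $Q_1=K_1=0$.*

*(a) Fix $\theta^*\in\Gamma$, $\beta\ge1$ and $p\in(0,1)$. There are $R_*,\varepsilon>0$ with the following property. Suppose that $\delta^2/\beta\le\eta\le\beta$, that $\|\theta_0\|\ge R_*$, and that the angle between $\theta_0$ and $\theta^*$ is at most $\varepsilon$. Then, with probability at least $1-p$, we have $\mathrm{div}_t\le p\delta$ for all $t$, and*

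$$\limsup_{t\to\infty}\ t^{L/4}\,\mathrm{div}_t<\infty.\tag{5}$$

*(b) Fix $a>a_L$ and let $\eta=a\eta_c$. For every $\theta_0$ in a neighborhood of the identity network, the probability of (5) tends to one as $\delta\to0$. If $a>a_L(d+1)^2/(d-1)$, this holds for every $\theta_0\in\mathcal B$.*

Part (a) takes no limit: every pair $\eta,\delta>0$ is covered by some $\beta$. Its proof constructs a single supermartingale. It works for any token-level targets, including sequence reversal. Only the first block has uniform attention, and SGD preserves the condition $Q_1=K_1=0$. In the other blocks, no way of training bounded queries and keys prevents the collapse.

## 4 Related Work

Rank collapse was identified by Dong et al. (2021) and linked to gradients and residual scaling by Noci et al. (2022). Later analyses of random networks treat softmax attention more fully (Giorlandino and Goldt, 2025; Fedorov et al., 2026). In these works, randomness comes from the initial weights and the dynamics runs over depth. Our dynamics runs over training time.

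The closest work is by Wang et al. (2026). They show that at exact collapse, gradient updates enlarge the activations before normalization, which contracts the backward signal. This is the one-step effect behind the first term of Lemma 3.1. We add the competing token-level term, the threshold, the rank bounds and the proof of permanence. Trochelmann et al. (2026) observe activation growth together with collapse at high learning rates. Hofmann and Mäder (2026) observe hysteresis in a different architecture. These experiments use AdamW, which we do not analyze.

Norm growth under exact scale invariance is well known (Arora et al., 2019), as is the interplay between symmetry and noise (Kunin et al., 2021; Ziyin et al., 2024). Label noise favors flat minima (Blanc et al., 2020). Lemma 3.3 adapts the limit-map method of Katzenberger (1991) and Li et al. (2022) to a perturbed loss.

Related selection effects are studied for matrix factorization (Gatmiry et al., 2023) and for residual networks learning the identity (Arditi et al., 2026). Chen et al. (2023) show that noise attracts SGD to invariant subnetworks, whereas the attractor here lies at infinity. Measuring rank by a Schatten quasi-norm with a depth-dependent exponent follows the literature on weight decay, for example Jacot (2023).

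## 5 Conclusions and Future Work

In the Post-LN networks studied here, gradient noise creates rank collapse above an explicit learning rate, and three blocks suffice to make it permanent. A residual multiplier $\alpha$ still helps during training, because it multiplies the effective learning rate by $\alpha^2$.

The results have limits. The thresholds are proved as $\delta\to0$ at fixed $d$ and $L$. For nonlinear feed-forward layers, we bound only a determinant, and only while the weights remain in a compact subset of $\Theta$. Theorem 3.4 uses one uniform block to make the collapse exact at infinity. We assume the squared loss, isotropic label noise and unmasked attention. Extensions to weight decay, to separate value and output matrices, and to adaptive optimizers remain open.

# Appendix

## A Proof of Theorems

**Notation.** A bar denotes the token average, and a tilde the deviation from it. We write $|\tilde x|=\max_i\|\tilde x_i\|$ and $\bar h=\frac1L\sum_\ell h_\ell$. The differential of $\theta\mapsto f_\theta(u)$ is $J$, and its adjoint is $J^*$. The symbol $\Delta$ denotes a one-step increment, whose expectation is conditional on the past.

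### A.1 Expansion near Collapse: Proof of Lemma 3.1

The logits within a row differ by $O(|\tilde x|)$, so $A_{ij}=1/n+O(|\tilde x|)$. Hence

$$(AX)_i-\bar x=\sum_j\big(A_{ij}-\tfrac1n\big)\tilde x_j=O(|\tilde x|^2).\tag{6}$$

To first order, a perturbation of a constant sequence with zero token average therefore passes only through the skip connection. The attention sublayer multiplies it by $r_\ell^{-1}P_{v_\ell}$, the feed-forward sublayer multiplies it by $D_\ell$, and its average remains zero. This proves (3).

Taylor's formula now gives

$$\bar x^{\rm out}=f_\theta(u)+\delta^2b,\qquad \tilde x_i^{\rm out}=\delta\zeta_iT_\theta(u)+\delta^2b_i,\tag{7}$$

where $b$, $b_i$ and their derivatives in all weights are bounded on compact sets. The loss splits as

$$\tfrac12\|\bar x^{\rm out}-\phi(u)-\bar\xi\|^2+\tfrac1{2n}\sum_i\|\tilde x_i^{\rm out}-\delta\psi_i-\tilde\xi_i\|^2.\tag{8}$$

Since the noise is centered and independent, the gradient $G$ with respect to $\theta$ satisfies

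$$\begin{aligned}G&=J^*(f_\theta-\phi-\bar\xi)+O(\delta),\\ \mathbb EG&=\nabla F+\delta^2\mathbb E[J^*b]+\delta^2\nabla\mathcal T+O(\delta^2\sqrt F+\delta^3).\end{aligned}\tag{9}$$

Let $G_\ell$ be the block of $G$ for $B_\ell$. Then $\Delta\|B_\ell\|^2=-2\eta\langle G_\ell,B_\ell\rangle+\eta^2\|G_\ell\|^2$.

By scale invariance, $J$ annihilates the direction that rescales $B_\ell$, and the derivative of $\mathcal T$ in that direction is $\mu$. So (9) yields

$$\mathbb E\langle G_\ell,B_\ell\rangle=\delta^2\mu+O(\delta^2\sqrt F+\delta^3),\qquad \mathbb E\|G_\ell\|^2=m\sigma^2h_\ell+O(F+\delta).$$

Finally, $\langle\psi-z,z\rangle\le\|\psi\|^2/4$ for all $z$, which gives $\mu\le\nu^2/4$. ∎

### A.2 Proofs of Lemma 3.2 and Theorem 3.1

**Proof of Lemma 3.2.** Let $f_\ell:u\mapsto u_\ell$ be the map computed by the first $\ell-1$ blocks on constant sequences. Let $g_\ell$ be the map computed by the remaining blocks. Since $g_\ell\circ f_\ell=\phi$, the map $f_\ell$ is an injective immersion of $\mathbb S$ into itself. Its image is open and closed, so $f_\ell$ and $g_\ell$ are diffeomorphisms.

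Let $H_\ell$ be the differential of the map from $v_\ell$ to the output. Let $E_\ell=r_\ell^{-1}B_\ell P_{v_\ell}$, viewed as a map from $u_\ell^\perp$ to $v_\ell^\perp$. Then

$$D\phi=\prod_\ell E_\ell D_\ell,\qquad Dg_\ell=E_\ell H_\ell .$$

A perturbation $B'$ of $B_\ell$ changes the output by $r_\ell^{-1}u_\ell B'P_{v_\ell}H_\ell$. Therefore $h_\ell=\mathbb E\big[\|H_\ell\|^2/(mr_\ell^2)\big]$.

The projection $P_{v_\ell}:u_\ell^\perp\to v_\ell^\perp$ has determinant at most one in absolute value. Using (3), and then the arithmetic–geometric mean inequality for singular values,

$$\frac{|\det T_\theta|}{|\det D\phi|}\le\prod_\ell\frac{r_\ell^{-m}}{|\det E_\ell|}=\prod_\ell\frac{|\det(H_\ell/r_\ell)|}{|\det Dg_\ell|}\le\prod_\ell\Big(\frac{\|H_\ell\|^2}{mr_\ell^2}\Big)^{m/2}\big|\det D(g_\ell^{-1})(\phi(u))\big| .$$

By the change of variables formula, $|\det D(g_\ell^{-1})|$ is a probability density with respect to the uniform law. Gibbs' inequality gives $\mathbb E\log|\det D(g_\ell^{-1})(\phi(u))|\le\kappa$. By Jensen's inequality, the expected logarithm of the last product is thus at most $\sum_\ell(\frac m2\log h_\ell+\kappa)$. This is the claim. ∎

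**Proof of Theorem 3.1.** By Fatou's lemma, $\chi$ is upper semicontinuous, and it is bounded on $\mathcal K$. Hence the set

$$\{\theta\in\mathcal K:\chi\ge e^{2\kappa/m}\bar h+\varepsilon/2\}$$

is compact. It avoids $\Gamma$ by Lemma 3.2, so $F$ has a positive lower bound on it. It follows that $\chi\le e^{2\kappa/m}\bar h+\varepsilon/2+CF$ on all of $\mathcal K$.

Let $Y=\frac1L\sum_\ell\|B_\ell\|^2$. Since $\delta^2\asymp\eta$, Lemma 3.1 gives, on $\mathcal K$ and for small $\delta$,

$$\frac{e^{2\kappa/m}}{m\sigma^2\eta^2}\,\mathbb E\Delta Y\ \ge\ e^{2\kappa/m}\bar h-\frac1a-C(\sqrt F+\delta)\ \ge\ \chi-\frac1a-\varepsilon-C'F .$$

Sum over $t<\min(N,t_{\mathcal K})$. The left-hand side telescopes in expectation, and $Y$ is bounded up to and including the exit step. ∎

### A.3 Preliminaries for Linear Feed-Forward Layers

From now on Assumption 3.1 holds. Write $\theta=(W_1,\dots,W_{2L})$ and $U_j=W_1\cdots W_j$, with $U_0=I$. Then $\Theta$ consists of the tuples of invertible matrices, $f_\theta(u)=\mathrm{LN}(uU_{2L})$, and

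$$\Gamma=\{\theta:U_{2L}=\lambda I\text{ for some }\lambda>0\}.$$

The product map is a submersion on $\Theta$, so $\Gamma$ is a manifold. As a function of the product, $F$ has Hessian $U'\mapsto\lambda^{-2}\mathbb E\|uU'P_u\|^2$ at $\lambda I$. This vanishes only for scalar $U'$. Hence the kernel of $\nabla^2F$ at a point of $\Gamma$ is exactly the tangent space of $\Gamma$.

We use the following standard fact (Falconer, 1983; see also Li et al., 2022). If a smooth function has a manifold of minimizers along which the kernel of the Hessian is the tangent space, then the basin $\mathcal B$ of that manifold under gradient flow is open, and the limit map $\pi$ is smooth.

On compact subsets of $\mathcal B$ we also have

$$\|\nabla F\|^2\asymp F,\qquad \|\theta-\pi(\theta)\|\le C\sqrt F.\tag{10}$$

Near $\Gamma$ this follows from the Hessian condition. Elsewhere it holds because $\mathcal B$ contains no other critical points.

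**Lemma A.1.** *On $\Gamma$ we have $S\ge\frac12\lambda^{-1/L}\ge\frac12\|\theta\|^{-2}$. Moreover, $\sum_i\mathsf s_i^{1/L}\le(d+1)\sqrt{\bar h}$ for every $u$.*

*Proof.* A perturbation $W'$ of $W_j$ changes the output by $uU_{j-1}W'U_j^{-1}P_u$. Put $\Sigma=U_{j-1}U_{j-1}^\top$ and $\Sigma'=U_j^{-\top}U_j^{-1}$. The fourth moments of the uniform law give

$$m\,h(W_j)=\mathbb E\big[u\Sigma u^\top(\operatorname{tr}\Sigma'-u\Sigma'u^\top)\big]=\frac{(d+1)\operatorname{tr}\Sigma\operatorname{tr}\Sigma'-2\operatorname{tr}(\Sigma\Sigma')}{d(d+2)} .$$

Since $\operatorname{tr}(\Sigma\Sigma')\le\operatorname{tr}\Sigma\operatorname{tr}\Sigma'$, we obtain

$$\|U_{j-1}\|\,\|U_j^{-1}\|\le(d+1)\sqrt{h(W_j)}.\tag{11}$$

As $\|U_j\|\|U_j^{-1}\|\ge d$, this implies $h(W_j)\ge\frac49\|U_{j-1}\|^2/\|U_j\|^2$. The product of these ratios of squared norms is $\lambda^{-2}$. The arithmetic–geometric mean inequality and $\lambda\le\|\theta\|^{2L}$ give the first claim.

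For the second claim, use the notation of Appendix A.2 and set

$$C_\ell=Df_\ell\cdot r_\ell^{-1}P_{v_\ell}H_\ell:\ u^\perp\to u^\perp .$$

On $\Gamma$ we have $H_\ell=D_\ell(Df_{\ell+1})^{-1}$, and $f_1$ and $f_{L+1}$ are the identity. Hence $T_\theta=C_1\cdots C_L$.

Let $j=2\ell-1$. Differentiating $u\mapsto\mathrm{LN}(uU_{j-1})$ and $v\mapsto\mathrm{LN}(vU_j^{-1})$ gives

$$\|Df_\ell\|\le\frac{\|U_{j-1}\|}{\|uU_{j-1}\|},\qquad \frac{\|H_\ell\|}{r_\ell}\le\|uU_{j-1}\|\,\|U_j^{-1}\| .$$

By (11), the nuclear norm satisfies $\|C_\ell\|_*\le(d+1)\sqrt{h_\ell}$. The singular values of a product are log-majorized by the products of the singular values (Horn and Johnson, 1991, §3.3). With Hölder's inequality, this gives

$$\sum_i\mathsf s_i^{1/L}\le\sum_i\prod_\ell\mathsf s_i(C_\ell)^{1/L}\le\prod_\ell\|C_\ell\|_*^{1/L}\le(d+1)\sqrt{\bar h}.\qquad∎$$

**Lemma A.2 (One step).** *Let $\theta$ range over a compact subset of $\mathcal B$. Consider a step $\theta\mapsto\theta-\gamma G$ with $\gamma$ small, where*

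$$\begin{aligned}G&=J^*(f_\theta-u-\bar\xi)+O(\sqrt\gamma),\\ \mathbb EG&=\nabla F+\gamma\mathbb E[J^*b]+\gamma w+O(\gamma\sqrt F+\gamma^{3/2}),\end{aligned}\tag{12}$$

*and $b,w$ are bounded. Let $\Psi$ be smooth on $\mathcal B$, with $\langle\nabla\Psi,\nabla F\rangle=0$. Then*

$$\mathbb E\Delta(F^2)\le-c\gamma F^2+C\gamma^3,\tag{13}$$

$$\mathbb E\Delta\Psi=-\gamma^2\Big\langle\nabla\Psi,\ w+\frac{m\sigma^2}4\nabla S\Big\rangle+O(\gamma^2\sqrt F+\gamma^{5/2}),\tag{14}$$

*and $(\Delta\Psi)^2\le C\gamma^2(F+\gamma)$. On $\Gamma$, the vector $\nabla\Psi$ is tangent to $\Gamma$.*

*Proof.* We have $\mathbb EG=\nabla F+O(\gamma)$ and $\nabla^2(F^2)=O(F)$. Hence

$$\mathbb E\Delta(F^2)=-2\gamma F\|\nabla F\|^2+O(\gamma^2F+\gamma^3).$$

Now (10) and Young's inequality give (13).

Differentiating $\langle\nabla\Psi,\nabla F\rangle=0$ at a point of $\Gamma$ gives $\nabla^2F\,\nabla\Psi=0$. Thus $\nabla\Psi$ is tangent to $\Gamma$, and $J\nabla\Psi=0$ there. By (10), $J\nabla\Psi=O(\sqrt F)$ on the compact set. This proves the bound on $(\Delta\Psi)^2$. It also shows that the first-order Taylor term has mean $-\gamma^2\langle\nabla\Psi,w\rangle$, up to the stated error.

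Next, apply the Laplacian to the same identity. On $\Gamma$ this gives

$$2\operatorname{tr}(\nabla^2\Psi\,\nabla^2F)=-\langle\nabla\Psi,\nabla\operatorname{tr}\nabla^2F\rangle=-m\langle\nabla\Psi,\nabla S\rangle .$$

The last step uses the tangency of $\nabla\Psi$ and the identity $\nabla^2F=\mathbb E[J^*J]$ on $\Gamma$. The second moment of $G$ is $\sigma^2\mathbb E[J^*J]+O(F+\sqrt\gamma)$. By (10), the second-order Taylor term therefore contributes the term with $\nabla S$ in (14). The remainder is $O(\gamma^3)$. ∎

We will also use Young's inequality in the form

$$\gamma^2\sqrt F=(\gamma F^2)^{1/4}(\gamma^{7/3})^{3/4}\le\epsilon\,\gamma F^2+C_\epsilon\gamma^{7/3}\qquad(\epsilon>0).\tag{15}$$

### A.4 Proof of Lemma 3.3

**Existence.** The energy $\mathcal E\ge S/4-1/a$ decreases along $\vartheta$. So $S$ is bounded, and by Lemma A.1, $\lambda$ is bounded away from zero. Also $\int\|\dot\vartheta\|^2$ is bounded by the total decrease of $\mathcal E$. On finite intervals, $\vartheta$ thus stays in a compact subset of $\Gamma$, and it exists for all time.

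Moreover, $\|\vartheta(s)-\vartheta(s')\|^2\le s\int_{s'}^\infty\|\dot\vartheta\|^2$ for $s>s'$. Taking $s'$ large shows that

$$\|\vartheta(s)\|^2=o(s).\tag{16}$$

**Initial phase.** By (9), condition (12) holds with $\gamma=\eta$ and $w=(2m\sigma^2/a)\nabla\mathcal T$. For fixed $t_1$, the first $\lfloor t_1/\eta\rfloor$ steps follow the gradient flow of $F$, up to an error tending to zero in probability. Indeed, the accumulated bias and the martingale variance are both $O(\eta t_1)$, so Doob's and Grönwall's inequalities apply.

Let $t_1\to\infty$ slowly enough that this remains true and $\eta t_1\to0$. The iterate then converges in probability to $\pi(\theta_0)$, after slow time $o(1)$. We restart the clock there.

**Slow phase.** Fix a slow horizon, corresponding to $N=O(\eta^{-2})$ steps. Stop the process when it leaves a compact neighborhood, in $\mathcal B$, of the corresponding path of $\vartheta$.

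By (13), the stopped process $F(\theta_t)^2+C\eta^3(N-t)$ is a nonnegative supermartingale. So $\max_tF(\theta_t)\to0$ in probability. Summing (13) also gives $\mathbb E\sum_t\eta F^2\to0$. By (15), $\mathbb E\sum_t\eta^2\sqrt F\to0$.

Apply Lemma A.2 to each coordinate of $\pi$. On $\Gamma$, the rows of $D\pi$ are tangent and $D\pi$ fixes tangent vectors, so $D\pi$ is the orthogonal projection onto the tangent space. The total martingale variance is at most $C\,\mathbb E\sum_t\eta^2(F+\eta)$, which tends to zero. Hence, uniformly in $t\le N$ up to the stopping time,

$$\pi(\theta_t)=\vartheta(0)-m\sigma^2\eta^2\sum_{j<t}\nabla_\Gamma\mathcal E(\pi(\theta_j))+o(1)$$

in probability. Grönwall's inequality and (10) give the claimed convergence. They also show that the probability of stopping tends to zero.

**Queries and keys.** Neither $f_\theta$ nor $T_\theta$ depends on them. By (7) and (8), their stochastic gradient is $O(\delta^2)$, with mean $O(\delta^2\sqrt F+\delta^3)$. If they are trained by SGD, stop also when they have moved by one. They move by $O(\eta t_1)$ in the initial phase. In the slow phase, their total drift is $O(\sum_t\eta^2\sqrt F+\delta)$ and their martingale variance is $O(\delta^4)$. So this stopping also has vanishing probability. ∎

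### A.5 Proofs of Theorems 3.2 and 3.3

Rescaling one matrix $W_j$ preserves $\Gamma$. It scales $h(W_j)$ with exponent $-2$ and leaves the other terms of $S$ unchanged. Rescaling $M_\ell$ does not change $T_\theta$. Along $\vartheta$ we therefore have exactly

$$\frac{\mathrm d}{\mathrm ds}\|B_\ell\|^2=h_\ell-\frac4a\mu,\qquad \frac{\mathrm d}{\mathrm ds}\|M_\ell\|^2=h(M_\ell).\tag{17}$$

**Proof of Theorem 3.2.** Write $\langle\cdot\rangle$ for the average over $[0,s]$. By (16) and (17),

$$\langle\bar h\rangle=\frac4a\langle\mu\rangle+o(1),\qquad \langle h(M_\ell)\rangle=o(1).\tag{18}$$

Orthogonal invariance gives $\mathbb E[\zeta_i^\top\zeta_i\mid u]=P_u/m$. Hence

$$\mu=\frac1m\mathbb E\big[\operatorname{tr}T_\theta-\|T_\theta\|^2\big]\le\frac1m\mathbb E\sum_i(\mathsf s_i-\mathsf s_i^2).$$

For $x\ge0$ we have $4(x-x^2)\le a_{2L}x^{1/L}$, so $4\mu\le a_{2L}\,\mathrm{rk}$. Lemma A.1, Jensen's inequality and (18) now give

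$$\langle\mathrm{rk}\rangle^2\le\Big(\frac{d+1}m\Big)^2\langle\bar h\rangle\le\Big(\frac{d+1}m\Big)^2\frac{a_{2L}}a\langle\mathrm{rk}\rangle+o(1).$$

This proves the first claim.

Similarly, $4(x-x^2)\le a_Lx^{2/L}$, and $\sum_i\mathsf s_i^{2/L}\le(\sum_i\mathsf s_i^{1/L})^2\le(d+1)^2\bar h$. Therefore

$$\langle\bar h\rangle\le\frac{a_L(d+1)^2}{am}\langle\bar h\rangle+o(1).$$

If the coefficient is less than one, then $\langle\bar h\rangle\to0$, and so $\langle\mathrm{rk}\rangle\to0$. By (18), in this case also $\langle S\rangle\to0$. ∎

**Proof of Theorem 3.3.** Conjugating all matrices by one orthogonal matrix preserves $\Gamma$, $\mathcal E$ and the metric. By uniqueness of the flow, scalar matrices remain scalar.

For $B_\ell=r_\ell I$ we have $h_\ell=r_\ell^{-2}$, and $\mu$ is the same for all layers. So (17) keeps the $r_\ell$ equal. Then $T_\theta=r^{-L}I$ and $\mu=r^{-L}(1-r^{-L})$, which gives (4).

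With $x=r^{-L}$, the bracket in (4) equals

$$r^{-2}\Big(1-\frac{4x^{1-2/L}(1-x)}a\Big).$$

It is positive at $r=1$. If $a<a_L$, it is negative at some $r>1$, which the solution cannot cross. If $a>a_L$, it lies between $(1-a_L/a)r^{-2}$ and $r^{-2}$, so $r^4\asymp s$. If $a\le1$, its value at $x=\frac12$ is $r^{-2}-1/a<0$. ∎

### A.6 Proof of Theorem 3.4

**Part (a), Step 1: the network at large scale.** Let $R=\|\theta\|$, $\varrho=1/R$, $\hat\theta=\theta/R$ and $\gamma=\eta/R^2$. Suppose that $\hat\theta$ lies in a compact subset of $\mathcal B$ and that $R$ is large. The two sublayers can be written as

$$\mathrm{LN}\big((AX)_i\hat B_\ell+\varrho(x_i-(AX)_i)\big)\qquad\text{and}\qquad\mathrm{LN}(z_i\hat M_\ell).$$

Since the first block attends uniformly, its attention sublayer outputs $\mathrm{LN}(u\hat B_1+\varrho\delta\zeta_i)$. This is a perturbation of size $\varrho\delta$ with zero average at first order. As in Appendix A.1, it follows that $\bar x^{\rm out}=f_{\hat\theta}(u)+(\varrho\delta)^2b$, with $b$ smooth.

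By (6), each later block satisfies $|\tilde x'|\le C(\varrho|\tilde x|+|\tilde x|^2)$. Since $\delta\le\beta$, induction gives

$$|\tilde x^{\rm out}|\le C\delta R^{-L}.\tag{19}$$

The output is smooth in $(\hat\theta,\varrho,\delta)$, including at $\varrho=0$ and $\delta=0$. By (19) and Taylor's formula, $\tilde x^{\rm out}$ is $\delta\varrho^L$ times a smooth function. So its derivative in $\hat\theta$ obeys the same bound.

The SGD update is $\theta\mapsto R(\hat\theta-\gamma G)$, where $G$ is now the gradient of (8) in $\hat\theta$ at fixed $\varrho$. We have $(\varrho\delta)^2\le\beta\gamma$, and the token-level part of $\mathbb EG$ is $O(\delta^2R^{-L})$. Hence (12) holds at $\hat\theta$ with

$$w=O(R^{2-L})=O(1/R).$$

This is where $L\ge3$ is used.

**Step 2: a scale-free measure of sharpness.** Since $F$ is scale invariant, its gradient flow preserves $\|\theta\|$, the basin $\mathcal B$ is a cone, and $\pi$ is homogeneous of degree one. Define

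$$\Psi(\theta)=\|\theta\|^2S(\pi(\theta)).$$

This function is scale invariant and constant along the gradient flow of $F$.

At a unit vector $\theta\in\Gamma$, every tangent vector $v$ satisfies $\langle\nabla\Psi,v\rangle=\langle\nabla S,v\rangle+2S\langle\theta,v\rangle$. Take $v=\nabla\Psi$, which is tangent to $\Gamma$ and orthogonal to $\theta$. This gives $\langle\nabla\Psi,\nabla S\rangle=\|\nabla\Psi\|^2\ge0$. By (10) and (14),

$$\mathbb E\Delta\Psi\le C\gamma^2\big(\sqrt F+\sqrt\gamma+1/R\big).\tag{20}$$

Put $\Lambda=4\Psi(\theta^*)/p$. By Lemma A.1, the set $\{\theta\in\Gamma:\|\theta\|=1,\ S\le\Lambda\}$ is compact. Let $\mathcal N\subset\mathcal B$ be a compact neighborhood of it within the unit sphere of parameters. All constants below refer to $\mathcal N$.

For small $\epsilon_0$, every unit vector in $\mathcal B$ with $\Psi\le\Lambda$ and $F\le\epsilon_0$ lies in $\mathcal N$. Otherwise its gradient flow, along which $F$ decreases, would have to cross $\partial\mathcal N\cap\{\Psi\le\Lambda\}$. On that compact set, $F$ has a positive lower bound.

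**Step 3: growth of the norm.** One step multiplies $R^2$ by $1+x$, where

$$x=-2\gamma\langle G,\hat\theta\rangle+\gamma^2\|G\|^2 .$$

Since $J\hat\theta=0$, condition (12) gives

$$|x|\le C\gamma^{3/2},\qquad \mathbb Ex=\gamma^2\big(m\sigma^2S(\hat\theta)+O(\sqrt F+\sqrt\gamma+1/R)\big).$$

The function $S$ is bounded away from zero on $\mathcal N$. Fix $\epsilon_0$ small enough. For $F\le\epsilon_0$ and large $R$, we then have

$$c\gamma^2\le\mathbb Ex\le C\gamma^2,\qquad \mathbb E\Delta(R^{-2/3})\le-c\gamma^2R^{-2/3}.\tag{21}$$

**Step 4: the supermartingale.** For a large constant $R_1$, set

$$\mathcal V=\frac\Psi\Lambda+\frac{F^2}{\epsilon_0^2}+\Big(\frac{R_1}R\Big)^{2/3}.$$

While $\mathcal V<1$, we have $\hat\theta\in\mathcal N$, $F<\epsilon_0$ and $R>R_1$, and the next iterate remains in $\mathcal B$.

By (13), (15) and (20), the first two terms of $\mathcal V$ have total drift at most

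$$C\gamma^2(\gamma^{1/3}+1/R)\le C'\gamma^2R^{-2/3},$$

where $C'$ does not depend on $R_1$. By (21), the third term has drift at most $-cR_1^{2/3}\gamma^2R^{-2/3}$. For large $R_1$, the process $\mathcal V$ stopped on reaching $[1,\infty)$ is therefore a nonnegative supermartingale.

Choose $R_*$ and $\varepsilon$ so that $\mathcal V(\theta_0)\le p$. By the maximal inequality, $\mathcal V<1$ forever with probability at least $1-p$. On this event, (19) gives $\mathrm{div}_t\le C\delta R_1^{-L}\le p\delta$, provided $R_1$ was chosen large enough.

**Step 5: the rate.** Let $Z=\gamma^{-2}=R^4/\eta^2$, stopped in the same way. Before stopping, $\Delta Z=Z(2x+x^2)$, so

$$c\le\mathbb E\Delta Z\le C,\qquad |\Delta Z|\le CZ^{1/4}.$$

Thus $\mathbb EZ_t\le Z_0+Ct$, and the $t$-th martingale increment has variance $O(\sqrt{Z_0+t})$. These variances divided by $t^2$ are summable. By the strong law for martingales, the martingale part of $Z_t$ is $o(t)$ almost surely. On the event of Step 4 we get $Z_t\asymp t$ for large $t$, and (19) gives (5).

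**Part (b).** We first prove a claim about the slow flow: there is $S_0>0$ such that, if $S(\vartheta)<S_0$ at some time, then $R=\|\vartheta\|\to\infty$ and $R^2S$ stays bounded.

By Lemma A.1, $\|T_\theta\|\le CS^{L/2}$. Let $q=-\langle\nabla\mathcal E,\vartheta\rangle=S/2-2L\mu/a$. Since $L\ge3$, for small $S$ we have

$$\mathcal E=\tfrac S4\big(1+O(\sqrt S)\big),\qquad q=\tfrac S2\big(1+O(\sqrt S)\big).$$

Choose $S_0$ so that $S/5\le\mathcal E\le S/3$ and $q\ge S/3$ whenever $S\le2S_0$. As $\mathcal E$ decreases, a trajectory with $S<S_0$ never reaches $S=2S_0$. From then on, $\frac{\mathrm d}{\mathrm ds}R^2=2q\ge R^{-2}/3$ by Lemma A.1, so $R\to\infty$.

The radial direction is tangent to $\Gamma$. Hence $-\dot{\mathcal E}=\|\nabla_\Gamma\mathcal E\|^2\ge q^2/R^2$, and

$$\frac{\mathrm d}{\mathrm ds}\log R^2=\frac{2q}{R^2}\le\frac{2\mathcal E}q\cdot\frac{-\dot{\mathcal E}}{\mathcal E}\le\big(1+C\sqrt{\mathcal E}\big)\frac{-\dot{\mathcal E}}{\mathcal E}.$$

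So $\log(R^2\mathcal E)+2C\sqrt{\mathcal E}$ is non-increasing. This proves the claim.

From the identity network with $a>a_L$, Theorem 3.3 and (17) show that all the scalar matrices diverge, so $S\to0$. By continuity of $\pi$ and of the flow, $S<S_0$ is reached from a whole neighborhood of the identity. If $a>a_L(d+1)^2/(d-1)$, the proof of Theorem 3.2 gives $\langle S\rangle\to0$, so $S<S_0$ is reached from every $\theta_0\in\mathcal B$.

In either case, the claim and Lemma A.1 show that $\vartheta(s)/\|\vartheta(s)\|$ has a limit point $\theta^*\in\Gamma$ as $s\to\infty$. Fix $p\in(0,1)$, and apply part (a) with this $\theta^*$ and $\beta=\max(1,2m\sigma^2/a)$. At some finite time $s$, the point $\vartheta(s)$ satisfies the norm and angle conditions of part (a) strictly.

By Lemma 3.3, the corresponding SGD iterate satisfies them with probability tending to one. Applying part (a) from that step, conditionally on the past, shows that (5) has probability at least $1-p-o(1)$. Since $p$ is arbitrary, the proof is complete. ∎
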